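\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\supp}{supp}
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\textbf{On the Non-Singularity of Inhomogeneous Random Graphs and of Wigner Matrices with Degenerate Entries}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a random graph on $n$ vertices with independent edges, edge probabilities at least $p$, and expected degrees at most $\Delta$. We find how large $\Delta$ can be if every such graph is to have an asymptotically almost surely non-singular adjacency matrix. When $p\to0$ and $p\geq(2+\eps)\ln n/n$, the critical value is $n/2+(1/2+o(1))n\sqrt p$. An extremal example is a randomly perturbed complete multipartite graph with parts of size about $p^{-1/2}$. For fixed $p\leq 1/2$, a variational formula gives the critical value up to $o(n)$. We also prove that a Wigner matrix is asymptotically almost surely non-singular if every row has $\delta\geq n/2$ off-diagonal entries with jumps at most $1-p$, where $p\delta\geq(1+\eps)\ln n$. The other entries may be arbitrary constants. The bound $n/2$ is exact and the bound on $p$ is asymptotically sharp.

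\textit{Key terms:} Adjacency matrix, degenerate entries, Dirac condition, Littlewood--Offord inequality, randomly perturbed graph, sharp threshold, sparse Wigner matrix.
\end{abstract}

\section{Introduction and main results}

Let $W_n=(\xi_{ij})$ be a Wigner matrix, that is, a real symmetric $n\times n$ random matrix whose entries on and above the diagonal are independent. Their distributions may differ and may depend on $n$, and no moments are assumed. A basic example is the adjacency matrix $A_n$ of a random graph in which each pair $ij$, $i\neq j$, is independently an edge with its own probability $p_{ij}$. For $0<p\leq1/2$, we call a random variable $\xi$ \emph{$p$-non-degenerate} if its biggest jump $\sup_x\Pr\{\xi=x\}$ is at most $1-p$.

Costello, Tao and Vu \cite{CTV} proved that symmetric Bernoulli matrices are non-singular with probability tending to one. Costello and Vu \cite{CV} found the threshold $\ln n/n$ for the Erd\H{o}s--R\'enyi graph $G(n,p)$, and Basak and Rudelson \cite{BR} sharpened the transition. Manrique, P\'erez-Abreu and Roy \cite[Theorem 1.b and Remark 2.b]{MPR} gave a bound in terms of the jumps alone.

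\begin{proposition}\label{old}
(Manrique et al., 2014). Fix $p\in(0,1/2]$ and $\eps\in(0,1)$. If all off-diagonal entries of $W_n$ are $p$-non-degenerate, then $\Pr\{\rank W_n<n\}=O(n^{-(1-\eps)/4})$.
\end{proposition}

\begin{remark}
a) Under the same hypothesis, Liang, Yu and Yu \cite{LYY} recently proved the bound $2e^{-cn}$, extending the theorem of Campos, Jenssen, Michelen and Sahasrabudhe \cite{CJMS} for random signs.

b) In all these results every off-diagonal entry is non-degenerate. For non-symmetric matrices, deterministic entries were allowed by Tao and Vu \cite{TV} and by Cook \cite{Cook}, among others.
\end{remark}

Proposition 4 of \cite{MPR} concerns graphs and has a one-sided hypothesis. It asserts that if $\min p_{ij}\in[c\ln n/n^{\beta},1/2]$, then $A_n$ is singular with probability $O(n^{-(1-\eps-\beta)/4})$. This needs a further assumption, because a lower bound on $p_{ij}$ does not bound the jump at $1$. For instance, let $p_{1j}=p_{2j}=1-2^{-j}$ for $j\geq3$, and let all other $p_{ij}$ be $1/2$. Then the first two rows coincide with probability at least $1/4$.

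In this example two vertices are adjacent to almost everything. Our aim is to find the size of the expected degrees at which the one-sided statement stops being true. This leads also to the question of how many entries in Proposition \ref{old} may be degenerate.

\paragraph{1.1 Main results}

Let $\Psi_n(p,\Delta)$ be the supremum of $\Pr\{\rank A_n<n\}$ over all edge probabilities with
\[
p\leq p_{ij}\leq1\quad(i\neq j),\qquad \max_i\sum_{j\neq i}p_{ij}\leq\Delta .
\]
This class includes the randomly perturbed graphs $G_0\cup G(n,p)$, as in Bohman, Frieze and Martin \cite{BFM}, for every deterministic $G_0$ of maximum degree at most $\Delta-pn$.

\begin{theorem}\label{graph}
(The critical degree) For every $\eps\in(0,1)$ there are $p_0,C>0$ such that the following holds for $0<p\leq p_0$.

a) If $p(n-\Delta)\geq(1+\eps)\ln n$ and $\Delta\leq\frac n2\left(1+(1-\eps)\sqrt p\right)$, then
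\[
\Psi_n(p,\Delta)\leq C/\sqrt{np}.
\]

b) If $\Delta\geq\frac n2\left(1+(1+\eps)\sqrt p\right)$, then
\[
\Psi_n(p,\Delta)\geq1-C/(n\sqrt p).
\]

c) If $\Delta=\beta n$ with $\beta\in(0,1/2]$ fixed, and $p(n-\Delta)=(1-\eps)\ln n$, then $\Psi_n(p,\Delta)\to1$.
\end{theorem}

For fixed $p$ the critical degree is determined by an extremal problem. Given a finite non-empty graph $F$ with $|F|$ vertices, delete each edge independently with probability $p$, and let $B_F$ be the identity plus the adjacency matrix of what remains. Put
\[
\rho(p)=\inf_F\frac{\E\rank B_F}{|F|},\qquad \theta(p)=\frac{1+p-p\rho(p)}{2-\rho(p)} .
\]

\begin{theorem}\label{fixed}
Fix $p\in(0,1/2]$ and $\eps>0$. Then $\Psi_n(p,\Delta)=O(n^{-1/2})$ if $\Delta\leq(\theta(p)-\eps)n$, and $\Psi_n(p,\Delta)\to1$ if $\Delta\geq(\theta(p)+\eps)n$. Moreover, $\rho(p)=2\sqrt p+O(p\ln(1/p))$ as $p\to0$.
\end{theorem}

The term $n\sqrt p/2$ in Theorem \ref{graph} appears because the degenerate off-diagonal entries all equal $1$ while the diagonal is $0$. For general Wigner matrices the critical proportion is exactly one half.

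\begin{theorem}\label{wigner}
(Degenerate entries) Fix $\eps\in(0,1)$ and let $0<p\leq1/2$.

a) Suppose that every row of $W_n$ has at least $\delta$ off-diagonal entries that are $p$-non-degenerate, where $\delta\geq n/2$ and $p\delta\geq(1+\eps)\ln n$. Then
\[
\Pr\{\rank W_n<n\}\leq C/\sqrt{np},
\]
where $C$ depends only on $\eps$.

b) With $\delta=\lceil n/2\rceil-1$, such a matrix can be singular with probability one. If $n$ is even, $n/2\leq\delta<n$ and $p\delta\leq(1-\eps)\ln n$, it can be singular with probability tending to one.
\end{theorem}

\begin{remark}
a) For $p=c\ln n/n^\beta$, $0<\beta<1$, Theorem \ref{graph} gives the conclusion of \cite[Proposition 4]{MPR} below the critical degree, with the better rate $n^{-(1-\beta)/2}$. Above it the conclusion fails. Our examples remain valid if each $p_{ij}=1$ is replaced by $1-n^{-3}$.

b) We do not claim that the rate $(np)^{-1/2}$ is optimal, and we do not evaluate $\rho(p)$ for fixed $p$.

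c) Ruling out sparse kernel vectors and then exposing one row is a standard scheme; see \cite{CTV,CV,FKS}. The case distinction for graphs of minimum degree near $n/2$ is familiar from work on Dirac's theorem, such as \cite{KLS}. The main point here is to control the quadratic form attached to a row through the nullity of the principal submatrix indexed by the degenerate positions of that row. This is precise enough to give the exact value $n/2$ and the second-order term.
\end{remark}

\section{Preliminaries on Concentration Inequalities}

Throughout, $0<p\leq1/2$ and $n$ is large. We write $a\gg b$ when $b$ is chosen sufficiently small in terms of $a$. Set
\[
\phi(s)=\tfrac12\left(1-e^{-2ps}\right).
\]
Then $\phi(s)\geq ps(1-ps)$, and by concavity $\phi(d)\geq(d/s)\phi(s)$ for $0\leq d\leq s$.

We use a Bernoulli decomposition, in the spirit of \cite{BG}. Write a $p$-non-degenerate variable as $Q(\omega)$, where $Q$ is its quantile function and $\omega$ is uniform on $(0,1)$. The level sets of $Q$ have length at most $1-p$, so $Q(u)<Q(u+1-p)$ for almost every $u\in(0,p)$. If $\omega\in(0,p)\cup(1-p,1)$, call the variable \emph{active} and reveal only the pair $\{u,u+1-p\}$ containing $\omega$. Otherwise reveal $\omega$. The variable is active with probability $2p$, and it is then conditionally uniform on two distinct values.

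\begin{lemma}[Linear inequalities]\label{lin}
Let $x$ be a random vector with independent coordinates, of which $x_1,\dots,x_m$ are $p$-non-degenerate.

a) If the vector $a$ has $a_1,\dots,a_m\neq0$, then
$\sup_t\Pr\{a\cdot x=t\}\leq\min\{1-\phi(m),(1+pm)^{-1/2}\}$.

b) If $L$ is an affine subspace of dimension $k$, then $\Pr\{x\in L\}\leq(1-p)^{m-k}$.
\end{lemma}

\noindent\textbf{Proof.} Let $b$ be the number of active variables among $x_1,\dots,x_m$. By Erd\H{o}s's inequality \cite{Er}, the conditional probability in a) is at most $2^{-b}\binom{b}{\lfloor b/2\rfloor}$. This is at most $1/2$ if $b\geq1$, which gives the first bound. It is also at most $(1+b)^{-1/2}$. The second bound follows by Jensen's inequality from
\[
\E\frac1{1+b}=\int_0^1(1-2pt)^m\,dt\leq\frac{1-e^{-2pm}}{2pm}\leq\frac1{1+pm}.
\]
Part b) is Odlyzko's observation \cite{Od}: on $L$, some $k$ coordinates determine the others. \done

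Kwan and Sauermann \cite[Theorem 1.1]{KS} proved the following. If the value of a quadratic polynomial in independent uniform signs cannot be determined by fixing $k-1$ of the signs, then it takes each value with probability at most $C/\sqrt k$, with $C$ absolute. This applies when the polynomial has $k$ terms, with non-zero coefficients, on disjoint pairs of variables.

\begin{lemma}[Quadratic inequalities]\label{quad}
Let $x\in\R^{n'}$, $n'\leq n$, have independent coordinates, and let those indexed by $N$ be $p$-non-degenerate. Let $(c_{ij})$ be symmetric, and let $\Gamma$ be the graph on $N$ whose edges are the pairs $i\neq j$ with $c_{ij}\neq0$. Put $q=\sup_t\Pr\{\sum c_{ij}x_ix_j=t\}$.

a) If $\Gamma$ has at least $\eta n^2$ edges, then $q=O_\eta((np)^{-1/2})$.

b) If $\Gamma$ has a matching of size $k$, then $q=O(1/(p\sqrt k))$.
\end{lemma}

\noindent\textbf{Proof.} Let $\nu$ be the largest size of a matching of $\Gamma$ on active vertices. By the theorem just quoted, $q=O(\E(1+\nu)^{-1/2})$. In b), $\nu$ dominates a binomial variable with parameters $k$ and $4p^2$, and we conclude as in Lemma \ref{lin}.

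In a), $\Gamma$ has a bipartite subgraph, with sides $N_1,N_2$, of minimum degree at least $\eta n/2$. Expose first the active vertices of $N_2$, then those of $N_1$. By the Chernoff and Markov inequalities, the following holds with probability $1-O(e^{-\eta np/16})$: half of the vertices of $N_1$ have at least $\eta np/2$ active neighbours in $N_2$, and at least $\eta np/4$ of these vertices are active. A greedy choice then gives $\nu\geq\lfloor\eta np/4\rfloor$. \done

The next lemma treats all relations with a given support at once. We denote the coordinate vectors by $e_i$.

\begin{lemma}\label{rel}
Let $B$ be a matrix with independent entries, row set $I$ and $s$ columns. Let $L\subset\R^I$ be a subspace, and let $I_0\subset I$ be such that the $e_i$, $i\in I_0$, are linearly independent modulo $L$. Suppose that the rows in $I_0$ contain at least $ms$ entries that are $p$-non-degenerate. Then, for $0<\lambda<1$,
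\[
\Pr\{By\in L\text{ for some }y\text{ with no zero coordinate}\}\leq\lambda^{-s}e^{-(1-\lambda)m\phi(s)}.
\]
\end{lemma}

\noindent\textbf{Proof.} Choose functionals $\ell_i$, $i\in I_0$, that vanish on $L$ and satisfy $\ell_i(e_j)=\mathbf 1_{\{i=j\}}$ for $j\in I_0$. Applying $\ell_i$ to the columns of $B$ gives a row $b_i$, equal to row $i$ plus a combination of the rows outside $I_0$. Condition on those rows. The $b_i$ are then independent, and $By\in L$ implies $b_i\cdot y=0$ for all $i$.

Expose the $b_i$ one at a time, and let $K$ be the common kernel of the earlier ones. Call step $i$ a success if $b_i\not\perp K$, or if every vector of $K$ has a zero coordinate. If row $i$ has $d_i$ non-degenerate entries, Lemma \ref{lin} shows that a success has conditional probability at least $\phi(d_i)\geq d_i\phi(s)/s$. The number $k$ of successes therefore satisfies $\E\lambda^k\leq e^{-(1-\lambda)m\phi(s)}$. On the event in the statement each success lowers $\dim K$, so $k<s$. Now apply Markov's inequality. \done

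\begin{remark}
Let $\eps\in(0,1)$ and $\lambda=\eps/8$. There is $c=c(\eps)>0$ such that, if $m\geq\eps n$ and $pm\geq(1+\eps)\ln n$,
\begin{equation}\label{sum}
\sum_{1\leq s\leq cn}\binom ns\lambda^{-s}e^{-(1-\lambda)m\phi(s)}=O(e^{-cnp}).
\end{equation}
Indeed, for $ps\leq\lambda$ the term is at most $(n\lambda^{-1}e^{-(1-2\lambda)pm})^s\leq(\lambda^{-1}e^{-\eps pm/4})^s$. For $ps>\lambda$ it is at most $(en/(\lambda s))^se^{-\lambda\eps n/2}\leq e^{-\lambda\eps n/4}$, provided that $c$ is small.
\end{remark}

\section{Proofs in the Wigner case}

We write $M[X,Y]$ for the submatrix with rows $X$ and columns $Y$, and $M[X]=M[X,X]$. For symmetric $M$, let $\nul M=\dim\ker M$, let $M^+$ be the Moore--Penrose inverse, and let $D(M)$ be the union of the supports of the vectors in $\ker M$. A generic kernel vector has support exactly $D(M)$. Part c) below is a form of the nullity theorem \cite{FM}.

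\begin{lemma}\label{alg}
Let $M$ be a real symmetric matrix with index set $V'$.

a) Adding one index to a principal submatrix raises its rank by $0$, $1$ or $2$. If $S\cap X=\emptyset$ and the columns of $M[X,S]$ are independent modulo the range of $M[X]$, then $\rank M[X\cup S]=\rank M[X]+2|S|$.

b) If $u\notin D(M)$, then $MM^+e_u=e_u$, and deleting the index $u$ lowers the rank. At most $\rank M$ indices lie outside $D(M)$.

c) If $R\cap D(M)=\emptyset$, then $\rank M^+[R]\geq|R|-\nul M[V'\setminus R]$.
\end{lemma}

\noindent\textbf{Proof.} a) Each new row or column adds at most one to the rank. Under the stated hypothesis the columns $S$ add $|S|$. By symmetry the rows $S$ add another $|S|$, as one sees already on the columns $X$.

b) Here $e_u\perp\ker M$, so $e_u$ lies in the range of $M$, and column $u$ is not a combination of the others.

c) Let $a$ be supported on $R$, with $M^+[R]a=0$. Then $y=M^+a$ vanishes on $R$, and $My=a$ vanishes outside $R$. So $a\mapsto y$ embeds $\ker M^+[R]$ in $\ker M[V'\setminus R]$. \done

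In the rest of this section $W=W_n$, and $H$ is a deterministic graph on $V=\{1,\dots,n\}$ such that $\xi_{ij}$ is $p$-non-degenerate for every edge $ij$ of $H$. Degrees and neighbourhoods $N(v)$ refer to $H$, and $\delta$ is its minimum degree. We put
\[
U(v)=V\setminus(N(v)\cup\{v\}),\qquad d_X(v)=|N(v)\cap X|,\qquad e(X,Y)=\sum_{v\in X}d_Y(v).
\]

\begin{lemma}\label{edges}
Let $X,Y\subset V$ and $pd\geq15$. Suppose that $d_Y(v)\leq d$ for $v\in X$ and $d_X(v)\leq d$ for $v\in Y$. Then, with $m=e(X,Y)$,
\[
\Pr\{\rank W[X,Y]\leq m/(24d)\}\leq(pd)^{-m/(32d)}.
\]
\end{lemma}

\noindent\textbf{Proof.} A random two-colouring gives disjoint $X'\subset X$ and $Y'\subset Y$ with $e(X',Y')\geq m/4$. The entries of $W[X',Y']$ are independent. Expose its rows in turn, and let $k$ be its final rank. Let $d_i^*$ count the neighbours of $i$ in the support of the common kernel of the earlier rows. The set of columns outside this support increases and has at most $k$ elements. Hence $\sum d_i^*\geq m/4-kd$.

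Put $\lambda=(1+pd)^{-1/2}\leq1/4$ and $t_i=d_i^*/d\in[0,1]$. By Lemma \ref{lin}, row $i$ fails to raise the rank with conditional probability at most $(1+pd_i^*)^{-1/2}\leq\lambda^{t_i}$. By concavity,
\[
\lambda+(1-\lambda)\lambda^{t_i}\leq(2\lambda)^{t_i}\leq\lambda^{t_i/2}.
\]
Therefore $\E\lambda^{k-\sum t_i/2}\leq1$. If $k\leq m/(24d)$, the exponent is at most $-m/(16d)$, and Markov's inequality applies. \done

\begin{lemma}\label{one}
If $\delta\geq\eps n$ and $p\delta\geq(1+\eps)\ln n$, then for some $c=c(\eps)>0$,
\[
\Pr\{\rank W<n\}\leq O(e^{-cnp})+c^{-1}\max_v\Pr\{v\in D(W)\}.
\]
\end{lemma}

\noindent\textbf{Proof.} For $1\leq|S|\leq cn$, apply Lemma \ref{rel} to $W[V\setminus S,S]$ with $L=0$ and $m=\delta-cn$. By (\ref{sum}), with $\eps/4$ in place of $\eps$, we get $\Pr\{0<|D(W)|\leq cn\}=O(e^{-cnp})$. Markov's inequality bounds $\Pr\{|D(W)|>cn\}$. \done

From now on we fix $v$ and write
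\[
N=N(v),\quad U=U(v),\quad M=W[V\setminus\{v\}],\quad x=W[V\setminus\{v\},\{v\}].
\]
If $v\in D(W)$, there is $y$ with $My=-x$ and $x\cdot y=-\xi_{vv}$. Hence
\begin{equation}\label{schur}
v\in D(W)\quad\Longrightarrow\quad x\perp\ker M\ \text{ and }\ x^TM^+x=\xi_{vv}.
\end{equation}
Let $\Gamma$ be the graph of non-zero off-diagonal entries of $M^+[N]$. To use Lemma \ref{lin} or \ref{quad}, we need either $D(M)\cap N$ or $\Gamma$ to be large. For $X\subset V\setminus\{v\}$ define
\[
h(X)=n-1-|X|-\nul W[X]=n-1-2|X|+\rank W[X].
\]
Lemma \ref{alg} gives
\begin{align}
h(X)-2|X'\setminus X|&\leq h(X')\leq h(X)&&\text{for }X\subset X',\label{mono}\\
\rank M^+[R]&\geq h\big(U\cup(N\setminus R)\big)&&\text{for }R\subset N\setminus D(M).\label{surplus}
\end{align}

The following criterion contains Theorem \ref{wigner}.a and will also give Theorem \ref{graph}.a.

\begin{proposition}\label{crit}
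For every $\eps\in(0,1/4)$ there are $\eta,C>0$ with the following property. Let $r,\tau\geq0$ and suppose that

(i) $\delta\geq(1/2-\eta)n$ and $p\delta\geq(1+\eps)\ln n$;

(ii) the vertices of any set of size at least $n/4$ have average degree at least $(n-r)/2$ in $H$;

(iii) $\Pr\{\rank W[Y]<(1+\eps)r\}\leq\tau$ for each fixed $Y$ with $|Y|\geq(1-\eps)n/2$.

\noindent Then $\Pr\{\rank W<n\}\leq C\left((np)^{-1/2}+\tau\right)$.
\end{proposition}

We need two lemmas. The first shows that $M^+[N]$ stays non-zero when a small proportion of its indices is removed. The second will turn one non-zero entry into order $n^2$ of them.

\begin{lemma}\label{robust}
There is $\sigma=\sigma(\eps)>0$ such that, if (i)--(iii) hold with $\eta\leq\sigma$, then with probability $1-O(\tau+1/(np))$,
\[
h(U\cup S)\geq1\quad\text{for all }S\subset N\text{ with }|S|\leq\sigma n.
\]
\end{lemma}

\noindent\textbf{Proof.} Choose $\eps\gg\gamma\gg\gamma'\gg\zeta\gg\sigma$. If $|U|\leq(1/2-\zeta^2)n$, then $h(U)\geq2\zeta^2n-1$. If $e(U,U)\geq\zeta^2n^2$, then Lemma \ref{edges} with $d=n$ gives $h(U)\geq\zeta^2n/24-2\sigma n$ with the required probability. In both cases (\ref{mono}) finishes the proof.

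So assume that $|U|>(1/2-\zeta^2)n$ and $e(U,U)<\zeta^2n^2$. The number of non-adjacent pairs in $U\times N$ is at most $|U|(|N|-\delta)+e(U,U)\leq3\zeta^2n^2$. Partition $V\setminus\{v\}$ into
\[
Y=\{w:d_U(w)<\gamma'n\},\qquad T=\{w:d_U(w)\geq(1/2-\gamma)n\},
\]
and the remaining set $K$. Our two edge counts give $|U\setminus Y|\leq\zeta n$ and $|N\setminus T|\leq\zeta n$, so $|K|\leq2\zeta n$. With $X=Y\cup K$ and $g=n-2|T|\leq4\zeta n$, we have
\[
h(X)=\rank W[X]-g+1 .
\]
Since $U\cup S$ meets $T$ in at most $2\zeta n$ vertices, by (\ref{mono}) it is enough to prove that
\begin{equation}\label{goal}
h(X\cup S')\geq1\quad\text{for all }S'\subset T\text{ with }|S'|\leq2\zeta n .
\end{equation}

Let $m=e(Y,Y)$ and $Z=U\cap Y$, so that $|Z|\geq(1/2-2\zeta)n$. Summing degrees over $Z$ and using (ii), we get
\[
|Z|(n-r)/2\leq|Z||T|+(1/2-\gamma)n|K|+m .
\]
It follows that
\begin{equation}\label{deficit}
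g\leq r+2(1-\gamma)|K|+6m/n .
\end{equation}
We now expose $W[Y]$, then the entries involving $K$, then those involving $T$.

\emph{The set $Y$.} Let $k=\rank W[Y]$. We claim that with probability $1-O(\tau+1/(np))$,
\begin{equation}\label{rankY}
k>r+6m/n-1 .
\end{equation}
By (iii) we may assume that $k\geq(1+\eps)r$, which suffices if $m<n/6$. Suppose that $m\geq n/6$. The graph $H[Y]$ has maximum degree at most $2\gamma'n$. By Lemma \ref{edges}, we have $k\geq m/(48\gamma'n)\geq12m/(\eps n)$, except with probability $(2\gamma'np)^{-1/(384\gamma')}=O(1/(np))$. Then
\[
k=\frac{k}{1+\eps}+\frac{\eps k}{1+\eps}\geq r+\frac{6m}n ,
\]
proving the claim. If $k>\gamma'n/4$, then (\ref{goal}) follows at once from (\ref{mono}). We therefore condition on a value of $W[Y]$ satisfying (\ref{rankY}) and $k\leq\gamma'n/4$.

\emph{The set $K$.} Each column of $W[Y,K]$ has at least $(\gamma'-\zeta)n$ non-degenerate entries. By Lemma \ref{lin}.b, it lies in the span of the earlier columns and the range of $W[Y]$ with probability at most $e^{-\gamma'np/2}$. By Markov's inequality, except with probability $\gamma^{-1}e^{-\gamma'np/2}$, at least $(1-\gamma)|K|$ columns are independent modulo that range. Lemma \ref{alg}.a, (\ref{deficit}) and (\ref{rankY}) then give
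\[
\rank W[X]\geq k+2(1-\gamma)|K|>g-1 .
\]
Since $g$ is an integer, $h(X)\geq1$.

\emph{The set $T$.} Condition on $W[X]$, and let $L$ be its range. Then $\dim L\leq k+2|K|\leq\gamma n$. Choose $I_0\subset X$, omitting at most $\gamma n$ indices, whose coordinate vectors are independent modulo $L$. Each vertex of $T$ has at least $m'=(1/2-3\gamma)n$ neighbours in $I_0$. As $\delta\leq|N|<(1/2+\zeta^2)n$, hypothesis (i) gives $pm'\geq(1+\eps/2)\ln n$. By Lemma \ref{rel} and (\ref{sum}), with probability $1-O(e^{-cnp})$ every set of at most $2\zeta n$ columns of $W[X,T]$ is independent modulo $L$. By Lemma \ref{alg}.a, $h(X\cup S')=h(X)$ for all $S'$ in (\ref{goal}). \done

\begin{lemma}\label{gap}
Let $1\geq\sigma\gg\eta$, $\delta\geq(1/2-\eta)n$ and $np\geq\ln n$. There is a deterministic set $N^\circ\subset N$ with $|N\setminus N^\circ|\leq\sigma n/2$ such that, with probability $1-O(e^{-cn})$, no vector $y$ satisfies
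\[
|\supp My|\leq2\eta n\quad\text{and}\quad\eta n\leq|N^\circ\cap\supp y|\leq2\eta n .
\]
\end{lemma}

\noindent\textbf{Proof.} Choose $\sigma\gg\zeta\gg\beta\gg\eta$. Call $v$ \emph{extremal} if $|U|\geq(1/2-\zeta)n$ and $e(U,P)\leq\zeta n^2$ for some $P\in\{U,N\}$. In that case let $P'$ be the other set. Both sets have size $n/2+O(\zeta n)$. By the minimum degree condition, all but $O(\zeta n^2)$ pairs in $U\times P'$ are edges, and the same holds for $N\times P$. We put $N^\circ=\{w\in N:d_P(w)\geq n/4\}$, so that $|N\setminus N^\circ|=O(\zeta n)$. If $v$ is not extremal, we put $N^\circ=N$. In both cases let $U^*=U\cup(N\setminus N^\circ)$.

Fix possible values $S$ of $N^\circ\cap\supp y$ and $T$ of $\supp My$, and define
\[
I=V\setminus(\{v\}\cup S\cup T),\qquad Y=\{i\in I:d_S(i)\geq\beta|S|\},\qquad Y'=I\setminus Y .
\]
Counting the edges at $S$ gives $|Y|\geq(1/2-2\beta)n$. In the extremal case it also gives $|Y\cap P|\geq(1/4-2\beta)n$. We claim that
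\begin{equation}\label{hall}
|Y|-|U^*|+\frac{e(Y',U)}{24n}\geq2\beta n .
\end{equation}

Suppose that $v$ is extremal, so that $|U^*|\leq n/2+O(\zeta n)$. If $|Y\cap P'|\geq0.4n$, then $|Y|\geq0.6n$. Otherwise $|Y'\cap P'|\geq0.09n$, and so $e(Y',U)\geq0.04n^2$. Each alternative gives (\ref{hall}).

Suppose that $v$ is not extremal and that (\ref{hall}) fails. Since $|Y|-|U|\geq-3\beta n$, we have $e(Y',U)=O(\beta n^2)$, and each of $Y'$, $U$, $N$ has size $n/2+O(\beta n)$. If $|Y'\cap U|<\sqrt\beta n$, then $|N\setminus Y'|=O(\sqrt\beta n)$, and so $e(U,N)=O(\sqrt\beta n^2)$. Otherwise some vertex of $Y'\cap U$ has only $O(\sqrt\beta n)$ neighbours in $Y'\cup U$. Its degree forces $|Y'\cup U|\leq n/2+O(\sqrt\beta n)$. Then $|U\setminus Y'|=O(\sqrt\beta n)$, and so $e(U,U)=O(\sqrt\beta n^2)$. In both cases $v$ is extremal, a contradiction. This proves (\ref{hall}).

By Lemma \ref{edges}, $\rank W[Y',U]\geq e(Y',U)/(24n)-\beta n$ except with probability $e^{-n}$. Condition on a value of $W[I,U^*]$ for which this holds, and let $L$ be its column space. Then
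\[
\dim(L\cap\R^Y)\leq|U^*|-\rank W[Y',U^*]\leq|Y|-\beta n .
\]
Hence some $I_0\subset Y$ with $|I_0|\geq\beta n$ has coordinate vectors independent modulo $L$. Since $S$ is disjoint from $I\cup U^*$, the entries of $W[I,S]$ are independent and are unaffected by the conditioning. A vector $y$ as in the statement satisfies $W[I,S]y_S\in L$. By Lemma \ref{rel}, with $m=\beta^2n$, $\lambda=1/2$ and $\phi(|S|)\geq1/4$, such a vector exists with probability at most $2^{2\eta n}e^{-\beta^2n/8}$. There are only $e^{O(\eta\ln(1/\eta))n}$ pairs $(S,T)$, so a union bound completes the proof. \done

\noindent\textbf{Proof of Proposition \ref{crit}.} Take $\sigma$ from Lemma \ref{robust}, and then $\eta\leq\sigma/3$ small enough for Lemma \ref{gap}. The conclusions of both lemmas concern only $M$. Condition on an $M$ satisfying them. By Lemma \ref{one}, it suffices to bound the conditional probability of $v\in D(W)$ by $O((np)^{-1/2})$. If $|D(M)\cap N|\geq\eta n/2$, this follows from (\ref{schur}) and Lemma \ref{lin}. Assume the contrary.

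Call $u\in N\setminus D(M)$ \emph{sparse} if $M^+e_u$ has fewer than $\eta n$ non-zero coordinates in $N^\circ$. Let $S^*$ be the union of the sets $N^\circ\cap\supp M^+e_u$ over all sparse $u$. We claim that $|S^*|<\eta n$. If not, select sparse indices one at a time, each enlarging the union, until its size lies in $[\eta n,2\eta n]$. At most $2\eta n$ indices are used, and $MM^+e_u=e_u$ for each. A generic combination of the selected columns then contradicts Lemma \ref{gap}.

Let $R=N^\circ\setminus(S^*\cup D(M))$. Then $|N\setminus R|\leq\sigma n$. By (\ref{surplus}) and Lemma \ref{robust}, some $u\in R$ has a non-zero entry in its column of $M^+[R]$. As $R$ avoids $S^*$, this $u$ is not sparse. Hence at least $\eta n/2$ indices $w\in N^\circ\setminus D(M)$ have $M^+_{uw}\neq0$. None of them is sparse, because $u\in N^\circ\setminus S^*$. Thus $M^+[N]$ has at least $\eta^2n^2/2$ non-zero entries. Now apply (\ref{schur}) and Lemma \ref{quad}.a. \done

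\noindent\textbf{Proof of Theorem \ref{wigner}.} For a), we may assume that $\eps<1/4$. Apply Proposition \ref{crit} with $r=\tau=0$.

For b), take a zero principal block of order $\lfloor n/2\rfloor+1$, and let the other entries have continuous distributions. The rows of the block are supported on $\lceil n/2\rceil-1$ columns, so they are dependent. For the second assertion, put Bernoulli$(p)$ entries on the edges of a $\delta$-regular graph and zeros elsewhere. The number of zero rows has mean $n(1-p)^\delta\geq n^{\eps-o(1)}$. The probability that two given rows vanish is at most $(1-p)^{-1}$ times the product of their probabilities. Chebyshev's inequality gives a zero row with probability tending to one. \done

For fixed $p$ we need a criterion that allows $\delta$ to be well below $n/2$.

\begin{proposition}\label{dense}
Fix $p$ and $\eps\in(0,1)$. Suppose that the event
\[
\mathcal E=\{\nul W[U(u)]\leq|N(u)|-\eps n\text{ for all }u\in V\}
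\]
has probability at least $1-\tau$. Then $\Pr\{\rank W<n\}=O(n^{-1/2}+\tau)$.
\end{proposition}

\noindent\textbf{Proof.} We may assume that $\tau<1$. Then $\delta\geq\eps n$, so Lemma \ref{one} applies. Put $\eta=\eps/10$ and $t=\lceil4/\eps\rceil$. If $|D(M)\cap N|\geq\eta n$, or if $\Gamma$ has a matching of size at least $\eta n$, then (\ref{schur}) and Lemmas \ref{lin} and \ref{quad}.b give $\Pr\{v\in D(W)\mid M\}=O(n^{-1/2})$.

Otherwise, remove from $N$ the set $D(M)$ and the vertices of a maximal matching. This leaves a set $R$ with $M^+[R]$ diagonal. On $\mathcal E$, (\ref{mono}) and (\ref{surplus}) give $\rank M^+[R]\geq\eps n-6\eta n\geq\eta n$. Call a $t$-element set $Q\subset V\setminus\{v\}$ \emph{diagonal} if $Q\cap D(M)=\emptyset$ and $M^+[Q]$ is diagonal and invertible. In the present case a positive proportion of all $t$-element sets are diagonal. By Markov's inequality, it remains to show that for each fixed $Q$,
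\begin{equation}\label{diag}
\Pr\{\mathcal E\text{ holds and }Q\text{ is diagonal}\}=O(n^{-1/2}).
\end{equation}

Let $V'=V\setminus(Q\cup\{v\})$ and $M_1=W[V']$. For $u\in Q$ let $x_u=W[V',\{u\}]$ and $N_u=N(u)\cap V'$. If $Q$ is diagonal, the vector $y=M^+e_u/M^+_{uu}$ equals $1$ at $u$ and $0$ on $Q\setminus\{u\}$, and $My$ vanishes outside $u$. Thus $M_1y_{V'}=-x_u$ and $x_w\cdot y_{V'}=-\xi_{wu}$ for $w\in Q\setminus\{u\}$. Consequently
\begin{equation}\label{bil}
x_u\perp\ker M_1\quad\text{and}\quad x_w^TM_1^+x_u=\xi_{wu}\qquad(u,w\in Q,\ u\neq w).
\end{equation}

On $\mathcal E$ we have $\nul M_1[V'\setminus N_u]\leq|N_u|-\eps n+2(t+1)$ for all $u\in Q$. Condition on an $M_1$ with this property. If $|D(M_1)\cap N_u|\geq\eta n$ for some $u$, then (\ref{bil}) has probability $O(n^{-1/2})$ by Lemma \ref{lin}. Otherwise Lemma \ref{alg}.c, applied to $N_u\setminus D(M_1)$, gives $\rank M_1^+[N_u]\geq\eps n/2$ for every $u\in Q$. Let $L_u\subset N_u$ index a basis of the rows of $M_1^+[N_u]$. Since $\sum|L_u|\geq2n$, there are $u\neq w$ such that $L=L_u\cap L_w$ has at least $n/t^2$ elements.

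For $L'\subset L$, the rows of $M_1^+[L',N_u]$ are independent. By Lemma \ref{lin}.b, applied to the coordinates of $x_u$ in $N_u$, the vector $M_1^+x_u$ vanishes on $L'$ with probability at most $(1-p)^{|L'|}$. Take a union bound over $|L'|\geq(1-c)|L|$, with $c=c(p)$ small. Outside an exponentially unlikely event, $M_1^+x_u$ has at least $c|L|$ non-zero coordinates in $L\subset N_w$. Given $x_u$ and $\xi_{wu}$, Lemma \ref{lin}.a applied to $x_w$ bounds the probability of (\ref{bil}) by $O(n^{-1/2})$. This proves (\ref{diag}). \done

\section{Proofs in the random graph case}

We first show that cliques of order about $p^{-1/2}$ are asymptotically optimal in the definition of $\rho(p)$. The random ordering below is the one used to prove the Caro--Wei bound on the independence number; see \cite{AS}.

\begin{lemma}\label{rho}
For all sufficiently small $p$, we have $2\sqrt p-5p\ln(1/p)\leq\rho(p)\leq2\sqrt p$.
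\end{lemma}

\noindent\textbf{Proof.} Write $f(F)=\E\rank B_F$, with $f(\emptyset)=0$. For a clique of order $k$, the matrix has rank one before the deletions, and each deletion adds at most two. Thus $\rho(p)\leq1/k+(k-1)p$. Taking $k=\lceil p^{-1/2}\rceil$ gives the upper bound.

Let $a=2\sqrt p-5p\ln(1/p)\in[\sqrt p,2\sqrt p]$. Suppose that $f(F)<a|F|$ for some $F$, and choose such an $F$ with $m=|F|$ minimal. Then
\begin{equation}\label{minimal}
f(F)-f(F-S)<a|S|\quad\text{for every non-empty vertex set }S .
\end{equation}

We first bound the degrees $d_v$ of $F$. If $u$ is a neighbour of $v$, then by Lemma \ref{alg}.b and (\ref{minimal}),
\[
\Pr\{u\notin D(B_{F-v})\}\leq f(F-v)-f(F-v-u)<2a .
\]
So the number $d^*$ of neighbours of $v$ in $D(B_{F-v})$ has mean at least $(1-2a)d_v$. Adding $v$ raises the rank by two if its column is not orthogonal to $\ker B_{F-v}$. By Lemma \ref{lin} this has conditional probability at least $\phi(d^*)$. Hence
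\[
a>2\E\phi(d^*)\geq2(1-2a)\phi(d_v)=(1-2a)(1-e^{-2pd_v}).
\]
For small $p$ this forces $d_v\leq a/p$.

Now add the vertices in a uniformly random order. When $v$ is added, let $D_v$ be the kernel support of the matrix on the earlier vertices, and let $d_v^*$ count the neighbours of $v$ in $D_v$. With probability $1/(d_v+1)$, the vertex $v$ has no earlier neighbour, and the rank rises by one. Otherwise its conditional expected increase is at least $2\phi(d_v^*)\geq2pd_v^*-2a^2$. Let $\Lambda$ count the edges $uv$ with $u$ earlier than $v$ and $u\notin D_v$. Since $\sum d_v^*=\frac12\sum d_v-\Lambda$,
\[
f(F)\geq\sum_v\left(\frac1{d_v+1}+pd_v\right)-2a^2m-2p\,\E\Lambda .
\]

By Lemma \ref{alg}.b, at each step the number of earlier vertices outside the kernel support is at most $\rank B_F$, whose mean is less than $am$. When $l$ vertices remain, the next one is uniform among them. Its expected contribution to $\Lambda$ is therefore at most $(a/p)\min\{1,am/l\}$. Summing over $l$ gives $p\,\E\Lambda\leq a^2m(1+\ln(1/a))$. Finally, $1/(d+1)+pd\geq2\sqrt p-p$ for all $d\geq0$. Therefore
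\[
f(F)/m\geq2\sqrt p-17p-4p\ln(1/p)\geq a ,
\]
a contradiction. \done

We next reduce to the setting of Section 3. Let $H$ be a random graph with independent edges and
\[
\Pr\{ij\in H\}=\frac{1-p_{ij}}{1-p}.
\]
Given $H$, let the off-diagonal entries of $A_n$ be independent Bernoulli$(p)$ variables on the edges of $H$, and $1$ elsewhere. This produces the correct law. The expected degrees of $H$ are at least $(n-1-\Delta)/(1-p)$.

Given $H$, the matrix $A_n[Y]$ is the all-ones matrix minus a copy of $B_{H[Y]}$. Its expected rank is thus at least $\rho(p)|Y|-1$. Changing the entries at one vertex changes the rank by at most two. The bounded differences inequality \cite{McD}, with vertex exposure, gives
\begin{equation}\label{conc}
\Pr\{\rank A_n[Y]\leq\rho(p)|Y|-1-t\mid H\}\leq e^{-t^2/(2n)}\qquad(t>0).
\end{equation}

\noindent\textbf{Proof of Theorem \ref{graph}.a.} Let $d_i$ be the degrees of $H$. The sum $\sum_i|d_i-\E d_i|$ has mean at most $n^{3/2}/2$, and one edge changes it by at most two. By the bounded differences inequality, with probability $1-O(1/n)$,
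\[
\min_id_i\geq n-\Delta-n^{2/3}\qquad\text{and}\qquad\sum_i|d_i-\E d_i|\leq n^{3/2}.
\]
Condition on such an $H$. We apply Proposition \ref{crit} with $\eps'=\eps/10$ in place of $\eps$ and with $r=(1-5\eps')n\sqrt p$.

Condition (i) holds if $p_0$ is small. Since $np\geq\ln n$, we have $\sqrt n=o(n\sqrt p)$. So any set of at least $n/4$ vertices has average degree at least
\[
n-1-\Delta-4\sqrt n\geq(n-r)/2,
\]
which is (ii). If $|Y|\geq(1-\eps')n/2$ and $p_0$ is small, Lemma \ref{rho} gives $\rho(p)|Y|\geq(1-2\eps')n\sqrt p$. On the other hand, $(1+\eps')r\leq(1-4\eps')n\sqrt p$. By (\ref{conc}), condition (iii) holds with $\tau=e^{-\eps'^2np/2}$. \done

\noindent\textbf{Proof of Theorem \ref{graph}.b.} We may assume that $n\sqrt p$ is large. Let
\[
k=\lceil p^{-1/2}\rceil,\qquad z=\left\lfloor\tfrac n2\left(1+(1+\eps/2)\sqrt p\right)\right\rfloor .
\]
Divide a set $Z$ of $z$ vertices into $\lceil z/k\rceil$ parts of size at most $k$. Put $p_{ij}=1$ if $i$ and $j$ lie in different parts of $Z$, and $p_{ij}=p$ for all other pairs. For small $p_0$, the expected degrees are at most $z+pn\leq\Delta$.

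Let $b$ be the number of edges that appear inside the parts. The rank of a complete multipartite graph is at most its number of parts, so
\[
\rank A_n\leq2(n-z)+\lceil z/k\rceil+2b .
\]
We have $z/k\leq z\sqrt p$ and $\E(2b)\leq z(k-1)p\leq z\sqrt p$. For small $p_0$, the right side therefore has mean at most
\[
2n-2z(1-\sqrt p)+1\leq n-\eps n\sqrt p/4+3 .
\]
Its variance is at most $2n\sqrt p$. Chebyshev's inequality completes the proof. \done

\noindent\textbf{Proof of Theorem \ref{graph}.c.} Let $d=\lfloor(\beta-p)n\rfloor$. Put $p_{ij}=1$ on a complete bipartite graph $K_{d,d}$ and $p_{ij}=p$ elsewhere. The expected degrees are at most $\beta n$. The expected number of vertices on one side that receive no further edge is $d(1-p)^{n-d-1}=n^{\eps+o(1)}$. By the second moment argument used for Theorem \ref{wigner}.b, there are two of them with probability tending to one. Their rows are equal. \done

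\noindent\textbf{Proof of Theorem \ref{fixed}.} Write $\rho=\rho(p)$ and $\alpha=(1-\rho)/(2-\rho)$. Then
\[
1-\theta(p)=(1-p)\alpha,\qquad(1-\rho)(1-\alpha)=\alpha .
\]
Let $\Delta\leq(\theta(p)-\eps)n$. Outside an exponentially unlikely event, $H$ has minimum degree at least $(\alpha+\eps/2)n$. Given such an $H$, (\ref{conc}) shows that, outside another exponentially unlikely event, every vertex $u$ satisfies
\[
\nul A_n[U(u)]\leq(1-\rho)(1-\alpha)n+\eps n/4\leq|N(u)|-\eps n/4 .
\]
Proposition \ref{dense} gives the bound $O(n^{-1/2})$.

For the converse, note that $\rho\leq(1+p)/2<1$, as a single edge shows. Let $a>0$ be small, and choose $F$ with $\E\rank B_F\leq(\rho+a)|F|$. Cover a set $Z$ of $z=n/(2-\rho-3a)+O(1)$ vertices by disjoint copies of $F$. Put $p_{ij}=1$ on the pairs in $Z$ that are not edges of these copies, and $p_{ij}=p$ elsewhere. For small $a$, the expected degrees are at most $z+p(n-z)\leq(\theta(p)+\eps)n$. By the law of large numbers, $\rank A_n[Z]\leq(\rho+2a)z$ with probability tending to one. In that case
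\[
\rank A_n\leq(\rho+2a)z+2(n-z)<n .
\]
The expansion of $\rho(p)$ is Lemma \ref{rho}. \done

\end{document}
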